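\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\def\R{\mathbf R}
\def\E{\mathbf E}
\def\1{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Accelerated Convex Optimization under the Gradient-Difference Condition: Optimal Rates with Memory and Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valls, Wang, Jiang and Tassiulas proved that Nesterov's method tolerates unbiased gradient errors whose variance is at most $\rho$ times the squared difference of the last two gradients. Their oracle complexity exceeds the noiseless one by a factor $\sqrt\rho$. We allow the error to depend on the last $\tau$ gradient differences, with total weight $\rho$, and determine the optimal factor. For $\rho\ge1$, it is $\min\{\tau,\rho^{1/3}\}$ if the errors are unbiased and $\min\{\tau,\rho^{3/8}\tau^{1/4}\}$ if they are arbitrary. One algorithm attains both factors on constrained convex and strongly convex problems, with an additive cost of $\tau$ times a logarithm. The matching lower bounds hold for all randomized algorithms.
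\end{abstract}

\section{Introduction}

Many cheap gradient estimators reuse old information, and so their accuracy depends on how much the gradient has changed recently. Valls, Wang, Jiang and Tassiulas \cite[Theorem 1]{VWJT22} turned this observation into a sufficient condition for acceleration. If the estimates are unbiased and
\begin{equation}\label{eq:old}
\E\|\widetilde\nabla f(x_k)-\nabla f(x_k)\|^2\le\frac1{4\lambda}\cdot\frac{A_{k-1}}{A_k}\|\nabla f(x_k)-\nabla f(x_{k-1})\|^2,
\end{equation}
where $A_k$ are the increasing weights of their method, then that method keeps the accelerated rates, in expectation, with the smoothness constant $L$ replaced by $L/\lambda$. A noise level $\rho=1/(4\lambda)$ thus multiplies the number of oracle calls by about $\sqrt\rho$. Driggs, Ehrhardt and Sch\"onlieb \cite{DES20} obtain the same square root for unbiased estimators whose variance depends on many past differences.

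These results leave two questions. Is the factor $\sqrt\rho$ necessary? And what remains of acceleration if the estimates have an arbitrary bias?

This paper answers both. Without memory, as in Eq.~\eqref{eq:old}, there is an elementary answer: a repeated query returns the exact gradient, so no dependence on $\rho$ is needed. For an oracle that remembers $\tau$ differences, repetition costs a factor $\tau$. The known approaches therefore give $\min\{\tau,\sqrt\rho\}$ for unbiased errors and $\tau$ for arbitrary ones. We reduce these factors to $\min\{\tau,\rho^{1/3}\}$ and $\min\{\tau,\rho^{3/8}\tau^{1/4}\}$, and prove that neither can be reduced further.

Sec.~\ref{sec:main} states the results, Sec.~\ref{sec:tech} gives the lemmas behind them, and Sec.~\ref{sec:app} treats two examples. Related work and all proofs are in the supplementary material.

\section{Main Results}\label{sec:main}

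Let $C\subseteq\R^d$ be closed and convex. Let $f:\R^d\to\R$ be $L$-smooth and $\mu$-strongly convex in the $\ell_2$ norm, where $\mu=0$ is allowed. We are given $x_1\in C$ within distance $R$ of a minimizer $y^\star$ of $f$ over $C$, and we write $f^\star=f(y^\star)$.

At its $k$th call, the oracle receives $x_k\in C$ and returns $\nabla f(x_k)+\xi_k$. Let $\mathcal F_k$ be the history up to and including the choice of $x_k$. Set $\Delta_k=0$ for $k\le1$, and otherwise
\begin{equation}\label{eq:Delta}
\Delta_k=L\ip{\nabla f(x_k)-\nabla f(x_{k-1})}{x_k-x_{k-1}}\ \ge\ \|\nabla f(x_k)-\nabla f(x_{k-1})\|^2 .
\end{equation}

\begin{definition}
Let $\rho>0$ and let $\tau\ge1$ be an integer. An oracle is a $(\rho,\tau)$-oracle if there are weights $w_j\ge0$ with $\sum_jw_j\le\rho$ such that, however the queries are chosen,
\begin{equation}\label{eq:cond}
\E[\|\xi_k\|^2\mid\mathcal F_k]\le\sum_{j=0}^{\tau-1}w_j\Delta_{k-j}\qquad\text{for all }k\ge1.
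\end{equation}
It is unbiased if also $\E[\xi_k\mid\mathcal F_k]=0$.
\end{definition}

For an accuracy $0<\epsilon\le LR^2$, put
\[
K=\sqrt{LR^2/\epsilon},\qquad N_0=\sqrt{L/\mu}\,\log\big(1+\sqrt{\mu R^2/\epsilon}\big),
\]
with $N_0=K$ if $\mu=0$. Up to constants, $N_0$ is the number of calls that Nesterov's method needs with exact gradients. The two slowdown factors are
\[
\Gamma_{\rm u}=\min\{\tau,\ 1+\rho^{1/3}\},\qquad
\Gamma_{\rm b}=\min\{\tau,\ 1+(\rho^{1/4}+\rho^{3/8})\tau^{1/4}\}.
\]
All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\begin{theorem}[Upper bounds]\label{th:upper}
Run Algorithm~\ref{alg} with a $(\rho,\tau)$-oracle in one of the following modes.
\begin{itemize}
\item[(a)] If the oracle is unbiased, turn audits off and set
\[
\Gamma=\Gamma_{\rm u},\qquad M=\min\{\tau,\lceil(2\rho)^{1/3}\rceil\},\qquad\gamma=\tfrac12 .
\]
\item[(b)] For any oracle, turn audits on and set
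\[
\Gamma=\Gamma_{\rm b},\qquad M=\min\{\tau,\lceil\sqrt{2\rho}\,\rceil\},\qquad
\gamma=\frac12\min\Big\{1,\sqrt{\frac{M}{\tau\min\{1,2\rho\}}}\Big\}.
\]
\end{itemize}
Then $\E f(y_T)-f^\star\le R^2/A_T$ for every $T\ge1$. The expected number of oracle calls until $R^2/A_T\le\epsilon$ is
\[
O\big(\Gamma N_0+\tau\log(2\tau K)\big).
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{th:lower}
There is an absolute constant $c$ with the following property. Let $\Gamma=\Gamma_{\rm u}$ for the class of unbiased $(\rho,\tau)$-oracles and $\Gamma=\Gamma_{\rm b}$ for the class of all $(\rho,\tau)$-oracles. Suppose $\min\{K,\sqrt{L/\mu}\}\ge c\tau/\Gamma$. Then any randomized algorithm with expected error at most $\epsilon$ on all problems with parameters $L,\mu,R$ and all oracles in the class makes
\[
\Omega(\Gamma N_0)
\]
calls in expectation on some instance. This holds even if $C$ is a ball, exact function values accompany the answers, and $\Delta_k$ is replaced by the smaller quantity in Eq.~\eqref{eq:Delta}.
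\end{theorem}

\begin{algorithm}[t]
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1\in C$; $L,\mu$; integers $1\le M\le\tau$; $\gamma\in[M/(2\tau),1/2]$.
\STATE \textbf{Set:} $\beta=1/(40L)$, $\eta=\gamma\beta$, $p=M/\tau$, $\theta=p/2$, and $\alpha_t,A_t,\sigma_t$ as in Eq.~\eqref{eq:weights}.
\STATE Query $x_1$ (the answer is exact) and set $z_0=x_1-\beta\nabla f(x_1)$.
\STATE $y_{-1}=x_1$; \ $y_0=v_0=\Pi_C(z_0)$; \ $n_0=(z_0-y_0)/\beta$.
\FOR{$t=0,1,\dots,T$}
\STATE (Move) Query $y_{t-1}+\frac iM(y_t-y_{t-1})$ for $i=1,\dots,M$.
\STATE (Average) Query $y_t$ another $2M-1$ times. Let $G_t$ be the mean of the last $M$ answers, and set $\hat G_t=G_t$.
\STATE (Audit) If audits are on, do the following with probability $p$, independently of the past: query $y_t$ another $\tau$ times, so that the last answer is $\nabla f(y_t)$, and set $\hat G_t=G_t+(\nabla f(y_t)-G_t)/p$.
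\STATE If $t\ge1$, set $v_t=[\sigma_{t-1}v_{t-1}+\alpha_t(\mu y_t-\hat G_t-n_t)]/\sigma_t$.
\STATE $z_{t+1}=[A_t(y_t-\beta G_t)+\alpha_{t+1}v_t]/A_{t+1}$.
\STATE $y_{t+1}=\Pi_C(z_{t+1})$; \ $n_{t+1}=A_{t+1}(z_{t+1}-y_{t+1})/(\beta A_t)$.
\ENDFOR
\STATE \textbf{return} $y_T$
\end{algorithmic}
\end{algorithm}

\textbf{Convergence properties and oracle complexity.}
For all sufficiently small $\epsilon$, the two theorems show that the optimal complexity is $\Theta(\Gamma N_0)$. This holds for every $(\rho,\tau)$ when $\mu=0$, and whenever $\sqrt{L/\mu}\ge c\tau/\Gamma$ when $\mu>0$. We do not claim optimality in the range where the additive term $\tau\log(2\tau K)$ dominates. The algorithm queries only feasible points and uses one Euclidean projection $\Pi_C$ per stage $t$.

\textbf{Error condition and implications.}
An oracle that satisfies Eq.~\eqref{eq:old} conditionally on the past, for any queries, is a $(1/(4\lambda),1)$-oracle. For it, Theorem~\ref{th:upper} gives $O(N_0)$ calls in place of $O(N_0/\sqrt\lambda)$, and it does not need unbiasedness. Nothing is lost by omitting the $\sigma$-strongly convex prox-function $\phi\ge0$ of \cite{VWJT22}, because $\phi(y^\star)/\sigma\ge\frac12\|y^\star-x_1\|^2$ when $x_1$ minimizes $\phi$ over $C$.

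With memory, bias has a provable cost. At $\rho=1$, an unbiased oracle loses only a constant factor in the leading term, whereas a biased one loses $\tau^{1/4}$.

\textbf{Technical novelty.}
Splitting a step into $M$ pieces divides $\sum_k\Delta_k$ by $M$. Averaging $M$ unbiased answers divides their \emph{total} variance by $M^2$. Together these give the cube root.

To handle bias, we correct the momentum update by an occasional exact gradient, while the gradient step uses the uncorrected estimate. The correction inflates the second moment of the error by $1/p$. Making the momentum step $\gamma$ times the gradient step reduces the effect of this error by $\gamma$. Lemma~\ref{lem:var} shows that it also reduces the gradient differences, and hence the error itself, by another factor $\gamma$. So $\gamma\approx\sqrt p$ suffices, and the slowdown is $M/\sqrt\gamma\approx M^{3/4}\tau^{1/4}$.

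Separate step sizes, randomized bias correction and randomly rotated chain functions are known tools; Appendix~\ref{app:related} gives their sources.

\section{Technical Approach}\label{sec:tech}

\subsection{Setup and approach overview}
The vector $n_t$ lies in the normal cone of $C$ at $y_t$. Define
\begin{gather*}
g_t=\nabla f(y_t)+n_t,\qquad F_t=f(y_t)-f^\star,\qquad S_t=\ip{\nabla f(y_t)-\nabla f(y_{t-1})}{y_t-y_{t-1}},\\
e_t=G_t-\nabla f(y_t),\qquad\hat e_t=\hat G_t-\nabla f(y_t),\qquad d_t=G_{t-1}-\nabla f(y_t).
\end{gather*}
In both modes, $\hat e_t$ has mean zero given the history before stage $t$. Indeed, in mode (b) it equals $(1-1/p)e_t$ with probability $p$ and $e_t$ otherwise. That history determines $y_t$, $g_t$ and $v_{t-1}$.

Fix $T\ge1$, put $A_{-1}=A_0$, and let
\[
\mathsf S=\sum_{t=0}^TA_{t-1}\E S_t,\quad
\mathsf G=\sum_{t=1}^TA_{t-1}\E\|g_t\|^2,\quad
\mathsf D=\sum_{t=1}^TA_{t-1}\E\|d_t\|^2,\quad
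\mathsf V=\sum_{t=1}^TA_{t-1}\E\|\hat e_t\|^2 .
\]
The strategy is to bound the gradient differences $\mathsf S$ by the errors $\mathsf D,\mathsf V$, then to bound the errors by $\mathsf S$, and finally to solve for $\mathsf S$.

\subsection{Selecting the weights, and convergence}
Let $A_0=\eta$, $\sigma_0=1$, $a_1=\theta\eta$ and $\bar a=\min\{\sqrt{\eta/(2\mu)},\theta/(3\mu)\}$, with $\bar a=\infty$ if $\mu=0$. For $t\ge1$, set
\begin{equation}\label{eq:weights}
\begin{gathered}
\alpha_t=a_t\sigma_{t-1},\qquad A_t=A_{t-1}+\alpha_t,\qquad\sigma_t=\sigma_{t-1}+\mu\alpha_t,\\
a_{t+1}=\min\{(1+\theta/3)a_t,\ a_t+\eta/8,\ \bar a\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:weights}
The numbers $\pi_t=a_{t+1}/a_t-1$ lie in $[0,\theta/3]$ and are nonincreasing. Also,
\[
\alpha_t\le\theta A_{t-1},\qquad a_t\alpha_t=\alpha_t^2/\sigma_{t-1}\le\eta A_{t-1},
\]
and $A_T\ge R^2/\epsilon$ for some $T=O(N_0/\sqrt\gamma+\theta^{-1}\log(2\tau K))$.
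\end{lemma}

\begin{lemma}\label{lem:energy}
Let $\Phi_t=A_tF_t+\frac{\sigma_t}2\|v_t-y^\star\|^2$ and $\mathsf B=\frac12(R^2+\beta\mathsf D+\eta\mathsf V)$. Then $\E\Phi_t\le\mathsf B$ for $0\le t\le T$, and $\beta\mathsf G\le4\mathsf B$.
\end{lemma}

The next lemma is the main step. What matters is the factor $\gamma$ in front of $\mathsf B$.

\begin{lemma}\label{lem:var}
$\mathsf S\le12\gamma\mathsf B+2\gamma R^2+\frac\beta2\mathsf D$.
\end{lemma}

\subsection{Bounding the noise terms}

\begin{lemma}\label{lem:noise}
In both modes of Theorem~\ref{th:upper}, $\mathsf D\le4L\mathsf S$ and $\mathsf V\le L\mathsf S/(4\gamma^2)$.
\end{lemma}

For unbiased oracles, the same argument allows infinite memory and a condition that holds only on average.

\begin{corollary}\label{cor}
Suppose the oracle is unbiased and $\E\|\xi_k\|^2\le\sum_{j\ge0}w_j\E\Delta_{k-j}$ for all $k$. Choose integers $1\le M\le\tau$ with $\sum_{j\ge M}w_je^{j/(2\tau)}\le M^3$. Then Algorithm~\ref{alg}, with $\gamma=1/2$ and no audits, reaches expected error $\epsilon$ in $O(MN_0+\tau\log(2\tau K))$ calls.
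\end{corollary}

\subsection{Hard instances}\label{sec:hard}
Both lower bounds use one family of functions. Fix integers $n,J\ge1$ and reals $1\le\Lambda\le J$ and $\nu>0$ such that
\[
q:=1-J\sqrt{6\nu/\Lambda}\ge0.99 .
\]
The variables are $u_{s,i}$, for $1\le s\le2n+1$ and $1\le i\le J$, except $(s,i)=(2n+1,J)$. We call $s$ the \emph{block} and $u_{s,J}$ its \emph{gate}. Put $X_{s,i}=u_{s,i}$ for $i<J$, and $X_{s,J}=u_{s,J}/\sqrt J$ for $1\le s\le2n$. The boundary values $X_{0,J}$ and $X_{2n+1,J}=0$ are constants. With $\psi(0)=0$ and $\psi'(r)=\min\{\Lambda,\max\{r,0\}\}$, define
\[
H(u)=\sum_{s=1}^{2n+1}\sum_{i=1}^Jq^{2s}\,\psi\big(q^{-s}(X_{s-1,J}-X_{s,i})-2i\big).
\]

\begin{lemma}\label{lem:gap}
$H$ is convex and $4$-smooth. There are $X_{0,J}>0$ and $0<\delta\le q^{2n+1}/2$ such that the minimizer $u^\star$ of $H+\frac\nu2\|\cdot\|^2$ is nonzero and
\[
\|u-u^\star\|^2\ge\tfrac14q^{2n}\|u^\star\|^2\qquad\text{whenever }|u_{s,i}|\le\delta\text{ for all }s>n\text{ and all }i.
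\]
\end{lemma}

Let $U$ be a uniformly random matrix with $d$ rows and orthonormal columns, one for each variable. The instance is
\[
f(x)=H(U^\top x)+\tfrac\nu2\|x\|^2,\qquad C=\{x:\|x\|\le\|u^\star\|\},
\]
with the origin as starting point. Write $h_k=\nabla H(U^\top x_k)$, and $h_k=h_1$ for $k<1$. Our oracles return $U\tilde h_k+\nu x_k$, where $\tilde h_k$ is computed from $h_1,\dots,h_k$ and independent coins.

A coordinate is \emph{revealed} once it is nonzero in some $\tilde h_k$. Call $k$ is \emph{regular} if, for all $j\le k$, every coordinate of $U^\top x_j$ not revealed before call $j$ has absolute value at most $\delta$.

\begin{lemma}\label{lem:rot}
For every $N$, if $d$ is large enough, then for any algorithm call $N+1$ is regular with probability at least $0.9$.
\end{lemma}

At regular calls, the gates must be revealed in order. The oracles delay each gate for about $mJ$ calls, where $m$ is given by the next lemma.

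\begin{lemma}\label{lem:gates}
For each class in Theorem~\ref{th:lower}, there are integers $m,J\ge1$ and $\Lambda\in[1,J]$, depending only on $(\rho,\tau)$, with $mJ\le\tau$ and $m\sqrt\Lambda=\Theta(\Gamma)$, for which the following holds. For all $n\ge80$ and all admissible $\nu$, some oracle in the class ensures that, for any algorithm, gate $n$ is revealed at a regular call $k\le\lfloor mJn/40\rfloor$ with probability at most $0.1$.
\end{lemma}

\section{Applications}\label{sec:app}

Let $f=\frac1m\sum_{l=1}^mf_l$, with each $f_l$ convex and $L$-smooth. Applying Eq.~\eqref{eq:Delta} to each $f_l$ gives
\begin{equation}\label{eq:comp}
\frac1m\sum_{l=1}^m\|\nabla f_l(x_k)-\nabla f_l(x_{k-1})\|^2\le\Delta_k .
\end{equation}
The two examples below show how memory and bias arise. Theorem~\ref{th:lower} concerns the worst oracle in a class, so a particular estimator may admit faster methods.

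\subsection{Finite-sum problems}
SAGA \cite{DBL14} stores one gradient per component, initially at $x_1$, and refreshes a uniformly random one at each call. Let $Z_k$ be the expected squared distance between $\nabla f_l(x_k)$ and the gradient stored before call $k$, averaged over $l$. Then $\E\|\xi_k\|^2\le Z_k$ and $Z_1=0$. As in \cite{DES20,VWJT22}, Young's inequality and Eq.~\eqref{eq:comp} give
\[
Z_k\le(1+2m)\E\Delta_k+\big(1+\tfrac1{2m}\big)\big(1-\tfrac1m\big)Z_{k-1}.
\]
We may therefore take $w_j=3m(1-\frac1{2m})^j$. With $\tau=3m$, we have $\sum_jw_je^{j/(2\tau)}\le15m^2$. Corollary~\ref{cor} with $M=\lceil(15m^2)^{1/3}\rceil$ then gives $O(m^{2/3}N_0+m\log(2mK))$ component gradients.

For the same single-sample oracle, the factor in \cite{DES20,VWJT22} is $m$. Methods designed for finite sums reach $\sqrt m$ \cite{All17,ZDS19}.

\subsection{Federated optimization}
Suppose client $l$ sends its exact gradient in rounds $1,\tau+1,2\tau+1,\dots$. In the other rounds it sends $Q(\nabla f_l(x_k)-\nabla f_l(x_{k-1}))$, which the server adds to its copy. The compressor $Q$ may be deterministic and biased, provided that $\|Q(z)-z\|^2\le\omega\|z\|^2$.

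By Cauchy--Schwarz and Eq.~\eqref{eq:comp}, the server has a $(\omega\tau^2,\tau)$-oracle. For $\tau^{-2}\le\omega\le1$, Theorem~\ref{th:upper}(b) shows that $O(\omega^{3/8}N_0+\log(2\tau K))$ uncompressed rounds suffice in expectation.

\appendix
\section*{Supplementary Material}

\section{Background and related work}\label{app:related}

\textbf{Background.}
Using different step sizes for the gradient and the momentum goes back at least to \cite{Nes12}, and it underlies acceleration under strong growth \cite{VBS19,GSW24}. Lemma~\ref{lem:energy} is a potential argument of that kind. The audit is a one-level form of randomized debiasing \cite{RG15}, which was used in optimization in \cite{ACJ21}. Exact gradients triggered by a coin flip also appear in \cite{KHR20}.

Chain functions are classical \cite{Nes04}. Lemma~\ref{lem:rot} is the random rotation argument of \cite{WS16,CDHS20}. The idea of hiding the next coordinate with a Bernoulli variable is from \cite{ACD23}.

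\textbf{Related work.}
The closest papers are \cite{VWJT22} and \cite{DES20}. The latter bounds the mean squared error by a recursion in past component-gradient differences. It allows bias only when the conditional mean of the error is a fixed multiple of the previous error. By Eq.~\eqref{eq:comp}, its unbiased estimators fall under Corollary~\ref{cor}. Neither paper proves a lower bound for its error condition.

Gradients delayed by $\tau$ calls form a $(\tau^2,\tau)$-oracle. For them, a slowdown of order $\tau$ is known to be necessary for linear-span methods \cite{ASS20}; see also \cite{GRAB26}. This agrees with $\Gamma_{\rm b}$ at $\rho=\tau^2$. Errors proportional to the gradient itself, whether random \cite{VBS19,GSW24} or adversarial \cite{VG26}, form a different model, since they persist when the query point stops moving.

\section{Preliminaries}

We use the following standard facts about a convex $L$-smooth function \cite[Theorem 2.1.5]{Nes04}. The inequality in Eq.~\eqref{eq:Delta} holds for any two points. Consequently, $x\mapsto x-\beta\nabla f(x)$ is nonexpansive for $0\le\beta\le2/L$.

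Each stage makes at most $3M+\tau$ calls, and all updates are Lipschitz in the earlier answers. By induction, all iterates and errors have finite second moments.

Define $\ell_t(x)=F_t+\ip{g_t}{x-y_t}$. Since $n_t$ is normal to $C$ at $y_t$,
\begin{equation}\label{eq:minor}
\ell_t(x)+\tfrac\mu2\|x-y_t\|^2\le f(x)-f^\star\qquad(x\in C).
\end{equation}
The definitions of $z_t$ and $n_t$ give, for $t\ge1$,
\begin{equation}\label{eq:step}
A_{t-1}(y_t-y_{t-1})=\alpha_t(v_{t-1}-y_t)-\beta A_{t-1}(g_t+d_t).
\end{equation}

For the initial step, smoothness, convexity and the projection inequality give $F_0\le\beta^{-1}\ip{x_1-y_0}{y_0-y^\star}+\frac L2\|y_0-x_1\|^2$. Hence
\[
2\beta F_0+\|y_0-y^\star\|^2+(1-\beta L)\|y_0-x_1\|^2\le R^2 .
\]
Moreover, $\beta g_0=(x_1-\beta\nabla f(x_1))-(y_0-\beta\nabla f(y_0))$, so $\|\beta g_0\|^2\le\|y_0-x_1\|^2\le2R^2$. Since $A_0=\gamma\beta$,
\begin{equation}\label{eq:init}
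\Phi_0\le R^2/2,\qquad\tfrac\beta2A_0\|g_0\|^2\le\gamma R^2,\qquad A_0S_0\le\gamma R^2 .
\end{equation}

\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:weights}}
Since $\mu\eta\le1/80$, we have $a_1\le\bar a$. So $a_t$ is nondecreasing and at most $\bar a$. The formula $\pi_t=\min\{\theta/3,\eta/(8a_t),\bar a/a_t-1\}$ gives the first claim.

Next, $\alpha_{t+1}/\alpha_t=(1+\pi_t)(1+\mu a_t)\le(1+\theta/3)^2\le1+\theta$. As $\alpha_1=\theta A_0$, induction gives $\alpha_{t+1}\le\theta A_{t-1}+\theta\alpha_t=\theta A_t$.

The second inequality is equivalent to $a_t^2\le\eta A_{t-1}/\sigma_{t-1}$, which holds for $t=1$. If it holds for $t$, then $\mu a_t^2\le\eta/2$ and $\mu a_t\le1/6$ give
\[
\frac{\eta A_t}{\sigma_t}\ge\frac{a_t^2+\eta a_t}{1+\mu a_t}=a_t^2+\frac{a_t(\eta-\mu a_t^2)}{1+\mu a_t}\ge a_t^2+\frac37\eta a_t\ge a_{t+1}^2 .
\]
The last step uses $a_{t+1}^2-a_t^2\le(\eta/8)\cdot3a_t$.

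For the growth claim, let $\bar A=R^2/\epsilon=K^2/L$. We count the indices $t$ with $A_{t+1}<\bar A$ according to which term attains the minimum that defines $a_{t+1}$.
\begin{itemize}
\item The first term multiplies $a_t$ by $1+\theta/3$. Since $a_{t+1}/a_1\le\bar A/(\theta\eta)\le160\tau^2K^2$, it occurs $O(\theta^{-1}\log(2\tau K))$ times.
\item If the second term occurs $j$ times, then $j\eta/8\le\bar a$ and $j^2\eta/16\le\bar A$. Hence $j=O(\gamma^{-1/2}\min\{K,\sqrt{L/\mu}\})=O(N_0/\sqrt\gamma)$.
\item The third term gives $\sigma_{t+1}=(1+\mu\bar a)\sigma_t$, and $\sigma_{t+1}\le1+\mu\bar A$. So the number of its occurrences is
\[
O\big(((\mu\eta)^{-1/2}+\theta^{-1})\log(1+\mu\bar A)\big)=O(N_0/\sqrt\gamma+\theta^{-1}\log 2K).
\]
\end{itemize}
Adding the three counts proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}
Put $b_t=\ell_t(v_{t-1})$. By Eq.~\eqref{eq:minor} at $y_{t-1}$ and Eq.~\eqref{eq:step},
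\begin{equation}\label{eq:A}
A_tF_t-A_{t-1}F_{t-1}\le\alpha_tb_t-\beta A_{t-1}\ip{g_t}{g_t+d_t}
\le\alpha_tb_t-\tfrac\beta2A_{t-1}(\|g_t\|^2-\|d_t\|^2).
\end{equation}
The point $v_t$ minimizes over $\R^d$ the quadratic
\[
\Psi(x)=\alpha_t\big[\ell_t(x)+\ip{\hat e_t}{x-y^\star}+\tfrac\mu2\|x-y_t\|^2\big]+\tfrac{\sigma_{t-1}}2\|x-v_{t-1}\|^2 ,
\]
so $\frac{\sigma_t}2\|v_t-y^\star\|^2=\Psi(y^\star)-\Psi(v_t)$. By Eq.~\eqref{eq:minor}, $\Psi(y^\star)\le\frac{\sigma_{t-1}}2\|v_{t-1}-y^\star\|^2$. Dropping the term in $\mu$ and minimizing gives
\[
\Psi(v_t)\ge\alpha_tb_t+\alpha_t\ip{\hat e_t}{v_{t-1}-y^\star}-\frac{\alpha_t^2}{2\sigma_{t-1}}\|g_t+\hat e_t\|^2 .
\]
Combine these with Eq.~\eqref{eq:A} and Lemma~\ref{lem:weights}. As $\hat e_t$ has conditional mean zero,
\[
\E\Phi_t-\E\Phi_{t-1}\le\tfrac12A_{t-1}\E\big[-(\beta-\eta)\|g_t\|^2+\beta\|d_t\|^2+\eta\|\hat e_t\|^2\big].
\]
Sum over $t$, and use $\eta\le\beta/2$, $\Phi_0\le R^2/2$ and $\Phi_T\ge0$. \qed

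\subsection{Proof of Lemma~\ref{lem:var}}
The normal cone is monotone, so $S_t\le\ip{g_t-g_{t-1}}{y_t-y_{t-1}}$ for $t\ge1$. We substitute Eq.~\eqref{eq:step} and bound the two resulting products. Since $\ell_{t-1}(y_t)\le F_t$,
\[
\ip{g_t-g_{t-1}}{v_{t-1}-y_t}=b_t-F_t-\ell_{t-1}(v_{t-1})+\ell_{t-1}(y_t)\le b_t-\ell_{t-1}(v_{t-1}).
\]
Also,
\[
-2\ip{g_t-g_{t-1}}{g_t+d_t}=\|g_{t-1}\|^2-\|g_t\|^2+\|d_t\|^2-\|g_t-g_{t-1}+d_t\|^2 .
\]
Summing, and using $\ell_0(v_0)=F_0\ge0$, we get
\begin{equation}\label{eq:sum}
\begin{split}
\sum_{t=1}^TA_{t-1}S_t\le{}&\Big[\alpha_Tb_T-\tfrac\beta2A_{T-1}\|g_T\|^2\Big]+\sum_{t=1}^{T-1}\big[\alpha_tb_t-\alpha_{t+1}\ell_t(v_t)\big]\\
&+\frac\beta2\Big[A_0\|g_0\|^2+\sum_{t=1}^{T-1}\alpha_t\|g_t\|^2+\sum_{t=1}^TA_{t-1}\|d_t\|^2\Big].
\end{split}
\end{equation}

\emph{First term.} Since $\ell_T(y^\star)\le0$, we have $b_T\le\ip{g_T}{v_{T-1}-y^\star}$. By Young's inequality and Lemma~\ref{lem:weights}, the term is at most
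\[
\frac{\alpha_T^2}{2\beta A_{T-1}}\|v_{T-1}-y^\star\|^2\le\gamma\Phi_{T-1}.
\]
Its expectation is at most $\gamma\mathsf B$.

\emph{Second term.} Because $\ell_t$ is affine, the update of $v_t$ gives
\[
\sigma_t\ell_t(v_t)=\sigma_{t-1}b_t+\mu\alpha_tF_t-\alpha_t\ip{g_t}{g_t+\hat e_t}.
\]
Multiply by $a_{t+1}=(1+\pi_t)a_t$. Using $F_t\ge0$ and $a_{t+1}\alpha_t\le2\eta A_{t-1}$, we obtain
\[
\E[\alpha_tb_t-\alpha_{t+1}\ell_t(v_t)]\le-\pi_t\alpha_t\E b_t+2\eta A_{t-1}\E\|g_t\|^2 .
\]
By Eq.~\eqref{eq:A}, $-\alpha_tb_t\le A_{t-1}F_{t-1}-A_tF_t+\frac\beta2A_{t-1}\|d_t\|^2$. Since $\pi_t\in[0,\theta]$ is nonincreasing and $F_t\ge0$, summation by parts gives
\[
-\sum_{t=1}^{T-1}\pi_t\alpha_t\E b_t\le\theta\big(A_0F_0+\tfrac\beta2\mathsf D\big)\le\theta\mathsf B .
\]
As $\theta\le\gamma$, the second term has expectation at most $\theta\mathsf B+2\eta\mathsf G\le9\gamma\mathsf B$.

\emph{Third term.} By Eq.~\eqref{eq:init} and $\alpha_t\le\theta A_{t-1}$, its expectation is at most
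\[
\gamma R^2+\tfrac{\beta\theta}2\mathsf G+\tfrac\beta2\mathsf D\le\gamma R^2+2\gamma\mathsf B+\tfrac\beta2\mathsf D .
\]
Insert the three bounds in Eq.~\eqref{eq:sum} and add $A_{-1}S_0\le\gamma R^2$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
Only the calls in the step (Move) can have $\Delta_k\ne0$. In stage $s$, each of them has displacement $(y_s-y_{s-1})/M$. Their values $\Delta_k$ therefore telescope to $LS_s/M$.

Let $I_t$ be the set of calls averaged in $G_t$. The lag $j$ from a moving call of stage $s$ to a call in $I_t$, $t\ge s$, satisfies $j\ge M+(t-s)(3M-1)\ge(t-s+1)M$. Hence
\[
A_t\le(1+\theta)^{t-s+1}A_{s-1}\le e^{j/(2\tau)}A_{s-1}.
\]
With $W=\sum_{j\ge M}w_je^{j/(2\tau)}$, it follows that on every sample path
\[
\sum_{t=0}^TA_t\sum_{k\in I_t}\sum_jw_j\Delta_{k-j}\le\frac{WL}M\sum_{s=0}^TA_{s-1}S_s .
\]
The event $\{k\in I_t\}$ belongs to $\mathcal F_k$. So Eq.~\eqref{eq:cond} gives
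\begin{equation}\label{eq:budget}
\sum_{t=0}^TA_t\,\E\sum_{k\in I_t}\|\xi_k\|^2\le WL\mathsf S/M .
\end{equation}
Note that $W\le2\rho$, and that $W=0$ if $M=\tau$. Put $\mathsf N=\sum_{t=0}^TA_t\E\|e_t\|^2$.

In mode (a), the errors $\xi_k$ are martingale differences, so $\E\|e_t\|^2=M^{-2}\sum_{k\in I_t}\E\|\xi_k\|^2$. Thus $\mathsf V\le\mathsf N\le WL\mathsf S/M^3\le L\mathsf S$, and here $4\gamma^2=1$.

In mode (b), convexity gives $\|e_t\|^2\le M^{-1}\sum_{k\in I_t}\|\xi_k\|^2$. Thus $\mathsf N\le WL\mathsf S/M^2\le\min\{1,2\rho\}L\mathsf S$. Since $\E\|\hat e_t\|^2=(1/p-1)\E\|e_t\|^2$, the choice of $\gamma$ yields $\mathsf V\le\mathsf N/p\le L\mathsf S/(4\gamma^2)$.

In both modes, $d_t=e_{t-1}+\nabla f(y_{t-1})-\nabla f(y_t)$. So $\|d_t\|^2\le2\|e_{t-1}\|^2+2LS_t$, and $\mathsf D\le2\mathsf N+2L\mathsf S\le4L\mathsf S$. \qed

\subsection{Proof of Theorem~\ref{th:upper} and Corollary~\ref{cor}}
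By Lemma~\ref{lem:noise} and $\beta L=1/40$,
\[
\frac\beta2\mathsf D\le\frac{\mathsf S}{20},\qquad
\gamma\mathsf B\le\frac{\gamma R^2}2+\frac{\mathsf S}{40}+\frac{\mathsf S}{320}=\frac{\gamma R^2}2+\frac{9\mathsf S}{320}.
\]
Lemma~\ref{lem:var} now gives $\mathsf S\le8\gamma R^2+\frac{124}{320}\mathsf S$, so $\mathsf S\le14\gamma R^2$. Therefore $\mathsf B\le(\frac12+\frac{126}{320})R^2\le R^2$, and Lemma~\ref{lem:energy} gives $A_T\E F_T\le R^2$.

The expected number of calls is at most $4M(T+1)$. By Lemma~\ref{lem:weights} and $M/\theta=2\tau$, this is
\[
O\big(MN_0/\sqrt\gamma+\tau\log(2\tau K)\big).
\]
In mode (a), $M/\sqrt\gamma=O(\Gamma_{\rm u})$. In mode (b) with $\rho\ge1$, we have $M/\sqrt\gamma=O(M^{3/4}\tau^{1/4})=O(\min\{\tau,\rho^{3/8}\tau^{1/4}\})$. In mode (b) with $\rho<1$, we have $M\le2$ and $M/\sqrt\gamma=O(1+(\rho\tau)^{1/4})$. Both bounds are $O(\Gamma_{\rm b})$, which proves the theorem.

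Without audits, the sets $I_t$ are deterministic, so Eq.~\eqref{eq:budget} needs the error condition only in expectation. The rest of the proof for mode (a) uses only $W\le M^3$. This proves the corollary. \qed

\section{Proofs of the Lower Bounds}

Write $P_{s,i}=q^s\psi'(q^{-s}(X_{s-1,J}-X_{s,i})-2i)$, which lies in $[0,\Lambda q^s]$. Then
\begin{equation}\label{eq:grad}
\partial_{s,i}H=-P_{s,i}\quad(i<J),\qquad\sqrt J\,\partial_{s,J}H=-P_{s,J}+\sum_{i=1}^JP_{s+1,i}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gap}}
Each summand of $H$ is a convex $1$-smooth function of $X_{s-1,J}-X_{s,i}$. A gate occurs as $X_{s-1,J}$ in $J$ summands, each time with coefficient $J^{-1/2}$. By $(a-b)^2\le2a^2+2b^2$, the linear part of the map from $u$ to these differences has squared norm at most $4$. So $H$ is convex and $4$-smooth.

For $\chi_J\ge0$ and $i<J$, let $\chi_i$ be the unique solution of $\nu\chi_i=\psi'(\chi_J/q-\chi_i-2i)$. It lies in $[0,\chi_J/q]$ and is continuous in $\chi_J$. The left side of
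\begin{equation}\label{eq:chi}
\nu\Big(J\chi_J+q\sum_{i<J}\chi_i\Big)=\Lambda(1-q)
\end{equation}
lies between $\nu J\chi_J$ and $2\nu J\chi_J$. Hence the equation has a solution $\chi_J\ge\Lambda(1-q)/(2\nu J)$. Set $X_{0,J}=\chi_J$.

Consider the point at which $X_{s,i}=\chi_iq^s$ for every variable. We have
\[
\chi_J(1/q-1)\ge\Lambda(1-q)^2/(2\nu J)=3J\ge2J+\Lambda,
\]
so $P_{s,J}=\Lambda q^s$ for all $s\le2n+1$. For $i<J$, we have $P_{s,i}=\nu\chi_iq^s$. By Eqs.~\eqref{eq:grad} and \eqref{eq:chi}, $\nabla H(u)+\nu u=0$ at this point, so it is $u^\star$.

For some $c_0>0$, block $s\le2n$ of $u^\star$ has squared norm $c_0q^{2s}$, and the last block has squared norm at most $c_0q^{2(2n+1)}$. Blocks $n+1,\dots,2n$ therefore carry at least $q^{2n}\|u^\star\|^2/3$. Any sufficiently small $\delta$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:rot}}
Fix all coins, and let $r$ be the number of columns of $U$. Enlarge the history so that, after call $k$, it contains $U^\top x_k$ and the columns of the revealed coordinates. These data determine the answers and the function values.

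Let $V_k$ be the span of $x_1,\dots,x_{k-1}$ and the columns revealed before call $k$. Given the history before call $k$, the law of $U$ is invariant under orthogonal maps that fix $V_k$ pointwise. This follows by induction: the query $x_k$ is determined by the history, and the new observations are unchanged by maps that also fix $x_k$ and the newly revealed columns.

Let $o_k$ be the normalized component of $x_k$ orthogonal to $V_k$, or zero if that component vanishes. The vectors $o_k$ are mutually orthogonal. By the invariance, $\kappa^2:=\sum_{k\le N+1}\|U^\top o_k\|^2$ satisfies
\[
\E\kappa^2\le(N+1)r/(d-N-r).
\]
We can write $x_k=o+x'$, with $o$ in the span of $o_1,\dots,o_k$ and $x'$ in the span of the columns revealed before call $k$. Since $\|U^\top o\|\le\kappa\|o\|$, we have $\|x_k\|^2\ge(1-\kappa^2)\|o\|^2$. If $\kappa\le1/2$, every unrevealed coordinate of $U^\top x_k$ is thus at most $\kappa\|o\|\le2\kappa\|u^\star\|$ in absolute value. For large $d$, Markov's inequality completes the proof. \qed

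\subsection{Proof of Lemma~\ref{lem:gates}}
The gradient of $H$ is monotone, so $\|h_k-h_{k-1}\|\le\|\nabla f(x_k)-\nabla f(x_{k-1})\|$. It therefore suffices to verify Eq.~\eqref{eq:cond} with $\|h_k-h_{k-1}\|^2$ in place of $\Delta_k$. We do so for all queries, regular or not.

The oracles below reveal a coordinate at call $k$ only if it is nonzero in $h_k$. Since $2\delta\le q^{2n+1}$, induction on $k$ and Eq.~\eqref{eq:grad} give the following.
\begin{itemize}
\item[$(*)$] If gate $s$ is unrevealed before a regular call, then $P_{s',i}=0$ at that call for all $s'>s$ and all $i$. Hence $h_k$ vanishes on all blocks after $s$, and they stay unrevealed.
\end{itemize}
In particular, regular calls reveal the gates in order, at most one per call. Let $\zeta_k$ be the coordinate of $h_k$ at the first unrevealed gate, with $\zeta_k=0$ if there is none.

\emph{Exact oracle.} If $\Gamma=O(1)$, take $m=J=\Lambda=1$ and $\tilde h_k=h_k$. The lemma follows from $(*)$.

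\emph{Unbiased oracle.} We may assume $\rho\ge1$. Take $J=\Lambda=1$, $m=\lfloor\min\{\tau,\rho^{1/3}\}\rfloor$ and
\[
Q_k=m^2\sum_{j=0}^{m-1}\|h_{k-j}-h_{k-j-1}\|^2 .
\]
If $\zeta_k=0$, let $\tilde h_k=h_k$. Otherwise put $p_k=\zeta_k^2/(\zeta_k^2+Q_k)$. Form $\tilde h_k$ from $h_k$ by replacing $\zeta_k$ with $\zeta_k/p_k$ with probability $p_k$, and with $0$ otherwise. The error has mean zero and variance at most $Q_k$. The total weight is $m^3\le\rho$ and the memory is $m\le\tau$.

Suppose call $k$ is regular and the previous gate was revealed at a call $k'\ge k-m$. By $(*)$, the current gate coordinate of $h_{k'}$ is zero. Cauchy--Schwarz gives $\zeta_k^2\le\|h_k-h_{k'}\|^2\le Q_k/m$. So call $k$ reveals the gate with conditional probability at most $1/m$.

Among the first $N=\lfloor mn/40\rfloor$ calls, at most $N/m$ gates are revealed in this way in expectation. Every other gate revealed at a regular call is the first one or comes more than $m$ calls after its predecessor, so there are at most $1+N/m$ of them. The expected total is at most $1+n/20\le n/10$, and Markov's inequality gives the claim.

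\emph{Biased oracle.} Replacing $\rho$ by $\min\{\rho,\tau^2\}$ does not change $\Gamma_{\rm b}$, so assume $\rho\le\tau^2$. If $\rho\tau<16$, the exact oracle suffices. Otherwise $\tau\ge3$, and we set
\[
m=\lceil\sqrt\rho/4\rceil,\qquad D=\lfloor\tau/(2m)\rfloor,\qquad J=2D,\qquad\Lambda^2=D\min\{1,\rho/4\}.
\]
Either $m=1$ or $m\le\sqrt\rho/2$. In both cases $m\le\tau/2$, so $D\ge\max\{1,\tau/(4m)\}$. If $\rho<4$, then $m=1$ and $\Lambda^2\ge\rho\tau/16\ge1$. It follows that $1\le\Lambda\le J$, that $mJ\le\tau$, and that
\[
m\sqrt\Lambda=\Theta\big(m^{3/4}\tau^{1/4}\min\{1,\rho\}^{1/4}\big)=\Theta(\Gamma_{\rm b}).
\]

Call $k$ is \emph{fresh} if $m$ divides $k-1$. At a fresh call, put
\[
Q_k=\sum_{l=0}^{D-1}\|h_{k-lm}-h_{k-(l+1)m}\|^2 .
\]
Let $\tilde h_k=h_k$, except that $\zeta_k$ is replaced by $0$ if $\zeta_k^2\le\Lambda^2Q_k/(2D^2)$. At all other calls, let $\tilde h_k=\tilde h_{k-1}$.

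If $k'\le k$ is the latest fresh call, then $\|\tilde h_k-h_k\|^2\le\Lambda^2Q_{k'}/D^2+2\|h_k-h_{k'}\|^2$. By Cauchy--Schwarz, Eq.~\eqref{eq:cond} holds with
\[
w_j=\frac{m\Lambda^2}{D^2}\1\{j<2mD\}+2(m-1)\1\{j<m\}.
\]
The total weight is $2m^2\min\{1,\rho/4\}+2m(m-1)$. This is at most $\rho/2$ if $m=1$, and at most $4m^2\le\rho$ otherwise. So we have a $(\rho,\tau)$-oracle.

Suppose gate $s-1$ is revealed at call $k_0$ and gate $s$ at a regular call $k_1\le k_0+mD$. Both calls are fresh. By $(*)$,
\begin{equation}\label{eq:zeta}
0<\zeta_{k_1}^2=P_{s,J}^2/J\le\Lambda^2q^{2s}/(2D).
\end{equation}
Track the largest index $r$ such that $P_{s,r}>0$ at some fresh call so far, with $r=0$ if there is none. It is $0$ at $k_0$ and $J$ at $k_1$.

Consider a fresh call that raises this index from $r$ to $r'$, and let $r<i<r'$. The coordinates $(s,i)$ and $(s,r')$ are unrevealed before the call, so $|X_{s,i}-X_{s,r'}|\le2\delta\le q^s$. The argument of $\psi'$ in $P_{s,i}$ therefore exceeds that in $P_{s,r'}$ by at least $1$, which gives $P_{s,i}\ge q^s$. At the preceding fresh call, $P_{s,i}$ was zero. By Eq.~\eqref{eq:grad}, this call contributes at least $(r'-r-1)q^{2s}$ to $Q_{k_1}$.

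There are at most $D$ fresh calls in $(k_0,k_1]$, so $Q_{k_1}\ge(J-D)q^{2s}=Dq^{2s}$. By Eq.~\eqref{eq:zeta}, the oracle then replaces $\zeta_{k_1}$ by $0$, a contradiction. Thus gate $n$ cannot be revealed at a regular call $k\le mD(n-1)$, and $mD(n-1)\ge mJn/40$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
Take $m,J,\Lambda$ from Lemma~\ref{lem:gates}, and set
\[
\mu'=\max\{\mu,1000\epsilon/R^2\},\qquad\nu=5\mu'/L,\qquad
n=\Big\lfloor\frac{\log(\mu'R^2/\epsilon)}{8(1-q)}\Big\rfloor .
\]
We have $J/\sqrt\Lambda\le\tau/(m\sqrt\Lambda)=O(\tau/\Gamma)$. For large enough $c$, the hypothesis therefore gives $1-q\le1/100$. Hence $\nu\le1$ and $n\ge80$.

Replace the function $f$ of Sec.~\ref{sec:hard} by $\frac L5a^2f(\cdot/a)$, where $a=R/\|u^\star\|$, and rescale $C$ and the oracle accordingly. The new function is $L$-smooth and $\mu'$-strongly convex, and its minimizer has norm $R$. The errors and the gradient differences scale by the same factor, so the oracle stays in its class.

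Let $N=\lfloor mJn/40\rfloor$ and take $d$ as in Lemma~\ref{lem:rot}. Suppose an algorithm makes at most $N/2$ calls in expectation on every instance. After it stops, let it query its output forever. With probability at least $1/2$, it stops within $N$ calls, so that $x_{N+1}$ is its output.

By Lemmas~\ref{lem:rot} and \ref{lem:gates}, with probability at least $0.8$, call $N+1$ is regular and gate $n$ is unrevealed before it. With probability at least $0.3$, both events occur. In that case, $(*)$, Lemma~\ref{lem:gap} and strong convexity show that the error is at least $\mu'R^2q^{2n}/8$.

Since $q^{2n}\ge e^{-4n(1-q)}\ge\sqrt{\epsilon/(\mu'R^2)}$, the expected error is at least
\[
\frac{0.3}8\,\epsilon\sqrt{\mu'R^2/\epsilon}\ge\frac{0.3\sqrt{1000}}8\,\epsilon>\epsilon .
\]
So the algorithm fails for some $U$. A successful algorithm must therefore make more than $N/2$ calls in expectation on some instance, and
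\[
N=\Omega\Big(m\sqrt\Lambda\,\sqrt{L/\mu'}\,\log(\mu'R^2/\epsilon)\Big)=\Omega(\Gamma N_0).
\]
The last step uses $\log x\ge\log(1+\sqrt x)$ for $x\ge1000$ when $\mu'=\mu$, and $K\ge N_0$ otherwise. \qed

\end{document}
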